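# Sharp Training Sizes for Deep Haar Scattering on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Haar scattering network learns each layer with a pairing of minimum total variation. For stationary Gaussian signals on a ring of $d$ vertices, Cheng, Chen and Mallat proved that order $d\log d$ examples make the first pairing connected, and conjectured that this order is tight. We remove the logarithm under the same hypothesis, with a smaller constant. For mixtures of Markov processes, we determine the required training size up to constant factors, and we prove consistency at every depth. For a power law spectrum of Hurst index $H$, learning all $\log_2 d$ layers takes order $d^{1-2H}$ examples if $0<H<1/2$, and order $\log d$ if $H=1/2$. For short range correlations the order $d$ is exact, and we compute the limiting probability that a network of fixed depth is connected.

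*Keywords:* scattering transform, Haar wavelet, unsupervised learning, pair matching, reflection positivity

*Math Subject Classification:* 68Q32, 68T05, 60G15, 60F17

## 1 Introduction

Haar scattering networks are deep networks whose only learned parameters are pairings [4, 5]. Each layer is obtained from unlabeled examples by solving a matching problem. When the signals live on an unknown graph, one would like the learned groups of vertices to be connected. Cheng, Chen and Mallat proved this for the first layer and for Gaussian signals on a ring, with order $d\log d$ examples [5, Theorem 3.2]. They conjectured that this order is tight, and suggested that a concentration argument would handle deeper layers. We know of no later improvement of this theorem.

Other algorithms find a hidden geometry from logarithmically many examples, as treelets do [13]. With a fixed correlation gap, a union bound shows that the ring itself is found by linking each vertex to the two vertices most correlated with it. Sharp thresholds are also known for planted cycles and planted matchings with independent weights [1, 8]. These results do not describe Haar learning, which fits a matching to a cycle. A ring has two connected pairings, and one long pair allows a switch between them over a whole arc. The long pair has a fixed price, whereas the gain fluctuates like a random walk. This is the mechanism found by Imry and Ma for random field magnets [11], which has been analyzed in detail for Ising chains [6, 9].

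Section 2 turns this observation into bounds for the first layer. It removes the factor $\log d$ for every process covered by [5], which disproves the conjecture. It also gives a bound adapted to each process, and a matching lower bound for mixtures of Markov processes. All our lower bounds concern the total variation pairing, and not arbitrary estimators.

Deeper layers are not Gaussian, and neighboring rows need not have the closest coefficients, even on average. Section 3 shows that the hypothesis of [5] is insufficient for the second layer. For mixtures of Markov processes, reflection positivity provides a gap at every depth. This gives the exact order of the training size of a complete network for power law spectra. For short range correlations, we obtain the limiting probability of success as a product over layers.

## 2 Learning the First Layer

### 2.1 Total variation pairing

Let $d\ge4$ be a power of $2$, and let $x$ be a centered stationary Gaussian process on $\mathbb Z_d$. We write $\rho(u)$ for its covariance, $\Sigma$ for its covariance matrix, and $\gamma(u)=\mathbb E|x(u)-x(0)|^2$. Its spectrum $\hat\rho(\omega)$ is defined at the multiples of $2\pi/d$ in $(-\pi,\pi]$.

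The layer $S_jx$ of a structured Haar scattering has $n=2^{-j}d$ rows of length $L=2^j$, with $S_0x(p,0)=x(p)$. Pairing the rows $p$ and $p'$ creates a row of $S_{j+1}x$, whose entries $2q$ and $2q+1$ are
$$S_jx(p,q)+S_jx(p',q)\quad\text{and}\quad|S_jx(p,q)-S_jx(p',q)|.$$
The cost of this pair is
$$c_j(p,p')=\sum_{0\le q<L}|S_jx(p,q)-S_jx(p',q)|.$$
Let $w(p,p')$ be its average over $N$ independent copies $x_1,\dots,x_N$ of $x$. The algorithm selects a pairing $M$ of the rows which minimizes
$$F(M)=\sum_{\{p,p'\}\in M}w(p,p').$$
All layers use the same examples, and ties are broken arbitrarily. The network is *connected up to depth $J$* if each row of $S_1x,\dots,S_Jx$ is computed from an interval of the ring.

The first layer is governed by
$$\delta(u)=\sqrt{2/\pi}\,\big(\sqrt{\gamma(u)}-\sqrt{\gamma(1)}\big),\qquad \lambda=\max_\omega\,4\sin^2(\omega/2)\,\hat\rho(\omega)\le4\|\Sigma\|_{op}.$$
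Here $\delta(u)$ is the mean extra cost of a pair at distance $u$, and $\lambda$ is the operator norm of the covariance of the increments $x(e+1)-x(e)$. As in [5], we suppose that neighbors are more correlated than all other pairs, which means that
$$\delta_*=\min_{2\le u\le d/2}\delta(u)>0.$$

With the normalization $\rho(0)=1$ used in the proof of [5], the correlation gap of that paper is $\Delta=\pi\delta_*^2/4$. Its Theorem 3.2 states that the first layer is connected with probability at least $1-\epsilon$ if
$$N>\frac{\pi^3}{2}\,\frac{\|\Sigma\|_{op}}{\Delta}\,d\,(3\log d-\log\epsilon).\tag{1}$$

### 2.2 Pairings and alternating sums

Consider arbitrary symmetric costs $w$ on $\mathbb Z_n$, with $n$ even, and fix a number $\alpha$. The edge $e$ joins $e$ and $e+1$. The connected pairings $M^+$ and $M^-$ consist of the even and of the odd edges. A pair which is not an edge is *long*. An *arc* is a set of consecutive edges, possibly empty or equal to the ring. For a set $A$ of edges, define
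$$Z(A)=\sum_{e\in A}(-1)^e\xi_e,\qquad \xi_e=w(e,e+1)-\alpha .$$
Then $F(M^+)-F(M^-)=Z(\mathbb Z_n)$.

Suppose that $M$ has $k\ge1$ long pairs. Their endpoints cut the ring into $2k$ arcs. The interior vertices of each arc are paired by edges, so each arc has odd length. Let $A^+$ be the union of the $k$ arcs which begin at an even vertex, and let $A^-$ be its complement. The edges of $M$ agree with $M^-$ on $A^+$, and with $M^+$ on $A^-$. Hence
$$F(M)-F(M^\pm)=\sum_{\{p,p'\}\in M\text{ long}}\big(w(p,p')-\alpha\big)\mp Z(A^\pm).\tag{2}$$

The largest gain offered by one arc is measured by
$$R=\max_{I\text{ arc}}\ \min\big(Z(I),-Z(I^c)\big).\tag{3}$$
It equals $\max_I Z(I)$ if $Z(\mathbb Z_n)\le0$, and $\max_I(-Z(I))$ otherwise.

**Lemma 2.1.** *Every minimizer of $F$ is connected if one of the following holds.*

1. *Every long pair satisfies $w(p,p')-\alpha>R$.*
2. *Every long pair satisfies $w(p,p')-\alpha>|Z(I)|$ for all arcs $I$ contained in a shortest arc joining $p$ and $p'$.*

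*Proof.* Let $M$ have $k\ge1$ long pairs. If $Z(\mathbb Z_n)\le0$ then $Z(A^+)\le kR$, and otherwise $-Z(A^-)\le kR$. The first claim thus follows from (2).

For the second claim, let $I_1,\dots,I_k$ be shortest arcs joining the long pairs. Their sum modulo $2$ has the same boundary vertices as $A^+$, so it is a set $A\in\{A^+,A^-\}$. We uncross these arcs, as is customary for matchings on a line [7]. If two of them meet without being nested, replace $I,I'$ by $I\setminus I'$ and $I'\setminus I$. These are arcs, because $I\cup I'$ has fewer than $n$ edges. This step preserves $A$ and decreases the total length.

We end with arcs $I_i'\subset I_i$ which are pairwise nested or disjoint. Then $1_A=\sum_i\pm1_{I_i'}$, with signs given by the nesting depth. Therefore $|Z(A)|\le\sum_i|Z(I_i')|$, and (2) shows that $M$ is not a minimizer. ∎

### 2.3 Training size for a connected pairing

The following theorem gives two sufficient conditions. The first is (1) without its logarithm. The second takes into account the growth of the cost of a pair with its length.

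**Theorem 2.1.** *Suppose that $\delta_*>0$, and let $0<\epsilon<1$. The first layer is connected with probability at least $1-\epsilon$ if $\rho(0)=1$ and*
$$N\ge15\,\frac{\|\Sigma\|_{op}}{\Delta}\,d\,(3-\log\epsilon).\tag{4}$$
*The same conclusion holds, for any $\rho(0)$, if*
$$N\ge81\,\lambda\max_{2\le u\le d/2}\frac{u}{\delta(u)^2}\log\frac{3d}{u\epsilon}.\tag{5}$$

Since $15<\pi^3/2$ and $\log d>1$, condition (4) improves (1) for all $d\ge4$ and all $\epsilon$. We derive the theorem from a proposition which will also apply to deep layers. It is proved in Appendix A.

**Proposition 2.1.** *Let $n\ge4$ be a power of $2$. Let $c(p,p')$ be symmetric costs on $\mathbb Z_n$ which are functions of a standard Gaussian vector $z$, and let $w$ be the average of $N$ independent copies. Consider numbers $\alpha$, $\lambda>0$ and $\delta(u)>0$ for $2\le u\le n/2$, with $\delta_*=\min_u\delta(u)$. Suppose that:*

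* *(a) $\mathbb Ec(e,e+1)=\alpha$, and $\mathbb Ec(p,p')\ge\alpha+\delta(u)$ for a long pair at distance $u$;*
* *(b) the map $z\mapsto(c(e,e+1))_e$ is $\sqrt\lambda$-Lipschitz for the Euclidean norms;*
* *(c) the cost of a long pair at distance $u$ is $\sqrt{2\lambda}\,\delta(u)/\delta_*$-Lipschitz.*

*With probability at least $1-\epsilon$, every minimizer of $F$ is connected, provided that*
$$N\ge\frac{\lambda n}{\delta_*^2}\Big(14.1+4.5\log\frac1\epsilon\Big)\qquad\text{or}\qquad N\ge81\,\lambda\max_{2\le u\le n/2}\frac{u}{\delta(u)^2}\log\frac{3n}{u\epsilon}.$$

*Proof of Theorem 2.1.* Write $x=\Sigma^{1/2}z$ and $c(p,p')=|x(p)-x(p')|$. Conditions (a) and (b) hold by the definitions of $\delta$ and $\lambda$. The cost of a pair at distance $u$ is $\sqrt{\gamma(u)}$-Lipschitz. The ratio $\sqrt{\gamma(u)}/\delta(u)$ decreases as $\gamma(u)$ increases, so it is largest when $\delta(u)=\delta_*$. For this $u$ we have $\gamma(u)\le\gamma(2)\le2\lambda$, which proves (c). Finally, if $\rho(0)=1$ then $\lambda/\delta_*^2\le\pi\|\Sigma\|_{op}/\Delta$, while $14.1\pi<45$ and $4.5\pi<15$. ∎

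### 2.4 A matching lower bound

The terms of the maximum in (5) are real obstructions as soon as $x$ contains a white noise of variance comparable to $\lambda$. The next theorem is proved in Appendix B.

**Theorem 2.2.** *For any $\beta,\eta\in(0,1)$ there exist $c>0$ and a power of two $K_0\ge2$ with the following property. Suppose that $\delta_*>0$ and that $\hat\rho(\omega)\ge\beta\lambda$ for all $\omega\ne0$. If $u+1$ is a power of $2$ with $4\le u+1\le d/K_0$, and*
$$N\le c\,\lambda\,\frac{u}{\delta(u)^2}\log\frac du,$$
*then the first layer is connected with probability at most $\eta$.*

We call $x$ a *Markov mixture* if
$$\hat\rho(\omega)=b+\int_{[0,\infty)}\frac{\nu(dm)}{m+4\sin^2(\omega/2)}\qquad\text{for }\omega\neq0,\tag{6}$$
where $b\ge0$ and $\nu$ is a nonzero positive measure. This class contains the positively correlated Gauss–Markov processes, the discrete Brownian bridge with stationary centering, and their independent sums, with or without white noise.

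For $m>0$, the spectrum $(m+4\sin^2(\omega/2))^{-1}$ has the covariance
$$G_m(v)=\frac{r^v+r^{d-v}}{(r^{-1}-r)(1-r^d)},\qquad0\le v\le d,\tag{7}$$
where $r\in(0,1)$ solves $r+r^{-1}=2+m$. For $m=0$, it gives $\gamma(v)=v(d-v)/d$. For a Markov mixture, $\gamma$ is therefore strictly concave on $\{0,\dots,d\}$ and symmetric about $d/2$. It follows that $\delta$ is concave and increasing on $\{1,\dots,d/2\}$, with $\delta(1)=0$.

**Corollary 2.1.** *For a Markov mixture, set*
$$N_*=\lambda\max_{2\le u\le d/2}\frac{u\log(d/u)}{\delta(u)^2}.$$
*For each $\eta\in(0,1)$ there exist $c,C,d_0>0$, depending only on $\eta$, such that the following holds for $d\ge d_0$. The first layer is connected with probability at least $1-\eta$ if $N\ge CN_*$, and with probability at most $\eta$ if $N\le cN_*$.*

*Proof.* The first claim follows from (5), because $d/u\ge2$. As functions of $s=4\sin^2(\omega/2)$, the spectrum (6) decreases and $s\hat\rho$ increases. Hence $\lambda=4\hat\rho(\pi)\le4\hat\rho(\omega)$, and Theorem 2.2 applies with $\beta=1/4$.

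Take $d\ge4K_0$, and let $u_0$ attain the maximum in $N_*$. If $u_0\ge3$, use the largest $u\le u_0$ allowed in Theorem 2.2. It satisfies $u\ge u_0/K_0$ and $\delta(u)\le\delta(u_0)$. If $u_0=2$, use $u=3$ and $\delta(3)\le2\delta(2)$. ∎

## 3 Learning Deep Layers

### 3.1 Gaps of scattering coefficients

If the network is connected up to depth $j$, the rows of $S_jx$ are computed from the intervals $a+pL+[0,L)$, $p\in\mathbb Z_n$, by repeated halving. The offset $a\in\{0,\dots,L-1\}$ depends on the examples. We first study the costs $c_j$ for a fixed offset. Their law does not depend on it.

A gap in the first layer does not imply a gap in the second. Take $d\ge8$, $\rho(0)=1$, $\rho(\pm1)=t$, $\rho(\pm2)=-t$, and $\rho=0$ elsewhere, with $t>0$ small. Then $\delta_*>0$, and nonadjacent rows of $S_1x$ are independent. In adjacent rows, the entries $q=0$ have covariance $-t$, which raises the mean cost by an amount of order $t$. The entries $q=1$ are absolute values of Gaussian variables with correlation $O(t)$. Their mean distance is a smooth even function of this correlation near $0$, so it changes by $O(t^2)$. Adjacent rows are thus the most expensive. As $N\to\infty$, the second layer is disconnected with probability tending to $1$.

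Markov mixtures do not have this defect. Let $Y_j(p)=S_jx(p,0)$ be the sum of $x$ over an interval. For $1\le u<n$, define
$$\gamma_j(u)=\mathbb E|Y_j(u)-Y_j(0)|^2=\sum_{0\le s,t<L}\big(\gamma(uL+s-t)-\gamma(s-t)\big),\tag{8}$$
$$\delta_j(u)=\sqrt{2/\pi}\,\big(\sqrt{\gamma_j(u)}-\sqrt{\gamma_j(1)}\big).$$
This is the gap produced by the linear entry $q=0$. The following proposition shows that the nonlinear entries can only increase it.

**Proposition 3.1.** *For a Markov mixture, any $j\ge0$ and $2\le u\le n/2$,*
$$\mathbb Ec_j(0,u)-\mathbb Ec_j(0,1)\ge\delta_j(u)>0.$$

The proof uses reflection positivity [2], and its known consequence that two-point functions are monotone [14]. It applies here because scattering coefficients are invariant under reversal.

*Proof.* By (8), $\gamma_j$ is strictly concave and symmetric about $n/2$, so $\delta_j(u)>0$. It remains to prove that each entry $q\ge1$ contributes a nonnegative gap. In particular, $L$ is now even.

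Such an entry is a function $f$ of the $L$ values in an interval, and depends only on their increments. It is unchanged if the interval is reversed. Indeed, reversal exchanges the two halves and reverses each of them, so the claim follows by induction on $j$.

We may suppose that $\nu$ is supported away from $0$ and that (6) also holds at $\omega=0$. The general case follows by replacing $m$ with $m+\eta$ and letting $\eta\to0$, since the law of the increments converges.

Let $X=(x(s))_{0\le s<d/2}$ and $X'=(x(-1-s))_{0\le s<d/2}$. They have the same covariance $A$, and their cross covariance is $B=(\rho(s+t+1))_{s,t}$. By (7), $B$ is a positive combination of the matrices $(r^sr^t)$ and $(r^{-s}r^{-t})$, so it is positive semidefinite. So is $A-B=\mathrm{Cov}(X-X')/2$. Thus $(X,X')$ has the law of $(U+V,U+V')$, with independent Gaussian vectors $U,V,V'$ of covariances $B,A-B,A-B$. Conditioning on $U$ gives
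$$\mathbb E\,\Phi(X)\Phi(X')\ge0\quad\text{for every bounded measurable }\Phi.\tag{9}$$

Fix $\theta\in\mathbb R$. Let $f_v=f(x(v),\dots,x(v+L-1))$ and $g_v=1_{f_v>\theta}$. Set $\Gamma(k)=\mathbb E\,g_0\,g_{L+2k}$ for $0\le k\le d/2-L$. Apply (9) to $\Phi(X)=g_k-g_{k+2}$. Reversal invariance gives $\Phi(X')=g_{-k-L}-g_{-k-2-L}$, so
$$\Gamma(k)-2\Gamma(k+1)+\Gamma(k+2)\ge0.$$
Stationarity gives $\Gamma(0)=\Gamma(d/2-L)$. By convexity, $\Gamma(k)\le\Gamma(0)$ for all $k$. Taking $k=(u-1)L/2$ yields $\mathbb E(g_{uL}-g_0)^2\ge\mathbb E(g_L-g_0)^2$. Integration over $\theta$ gives $\mathbb E|f_{uL}-f_0|\ge\mathbb E|f_L-f_0|$. ∎

### 3.2 Connected dyadic partitions at every depth

Let $y_k(p)=Y_k(p+1)-Y_k(p)$, and let $\Lambda_k$ be the operator norm of the covariance of the vector $y_k$. The fluctuations of the costs $c_j$ are controlled by
$$\lambda_j=\Big(\sum_{k=0}^j2^{j-k}\sqrt{\Lambda_k}\Big)^2.$$
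Both $\lambda_j$ and $\delta_j$ are explicit functions of $\rho$. For $j=0$ they reduce to $\lambda$ and $\delta$.

**Theorem 3.1.** *Let $x$ be a Markov mixture and $J\le\log_2d$. The network is connected up to depth $J$ with probability at least $1-\epsilon$ if*
$$N\ge162\,\lambda_j\,\frac{u}{\delta_j(u)^2}\log\frac{3d}{u\epsilon}\qquad\text{for all }0\le j<J\text{ and }2\le u\le2^{-j-1}d.\tag{10}$$
*The same holds for any stationary Gaussian process whose gaps $\mathbb Ec_j(0,u)-\mathbb Ec_j(0,1)$ are positive in this range, with these gaps in place of $\delta_j(u)$ and $4^{j+1}\|\Sigma\|_{op}$ in place of $\lambda_j$.*

*Proof.* A layer with two rows has only one pairing, which is connected. Fix a layer with $n\ge4$ and an offset, and write $x=\Sigma^{1/2}z$. We verify the hypotheses of Proposition 2.1. Condition (a) is Proposition 3.1.

One layer multiplies Euclidean distances by at most $\sqrt2$. By the Cauchy–Schwarz inequality, a depth $i$ scattering of $2^i$ numbers is thus $2^i$-Lipschitz from $\ell^2$ to $\ell^1$.

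For $k<j$, consider the entries $2^{j-k-1}\le q<2^{j-k}$ of a row. They are the depth $j-k-1$ scattering of the $2^{j-k-1}$ wavelet amplitudes $|y_k(2p)|$ supported in its interval. Each row appears in two edge costs. The contribution of these entries to the vector $(c_j(e,e+1))_e$ is therefore $2^{j-k}\sqrt{\Lambda_k}$-Lipschitz in $z$. The contribution of $q=0$ is $\sqrt{\Lambda_j}$-Lipschitz. Adding these constants proves (b).

The same decomposition shows that the cost of a pair at distance $u$ is Lipschitz with constant $\sqrt{\gamma_j(u)}+\sqrt{\lambda_j}-\sqrt{\Lambda_j}$. The ratio of this constant to $\delta_j(u)$ is largest when $\gamma_j(u)$ is smallest. In that case $\gamma_j(u)\le\gamma_j(2)\le2\Lambda_j$, and the constant is at most $\sqrt{2\lambda_j}$. This proves (c).

For a general process, each row is $2^j$-Lipschitz from $\ell^2$ to $\ell^1$ as a function of $x$ on its interval. This directly gives (b) and (c) with the constant $4^{j+1}\|\Sigma\|_{op}$.

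Apply Proposition 2.1 with the failure probability $\epsilon_j=4^{-j}\epsilon/2$. Since $2^j\le d/(2u)$,
$$\frac{3n}{u\epsilon_j}=\frac{6\cdot2^jd}{u\epsilon}\le\Big(\frac{3d}{u\epsilon}\Big)^2,$$
so (10) is sufficient. There are $2^j$ offsets in layer $j$, and $\sum_j2^j\epsilon_j\le\epsilon$. With probability at least $1-\epsilon$, all minimizers are thus connected for all layers and all offsets. On this event the conclusion follows by induction on $j$, whichever offsets the algorithm selects. ∎

Power law spectra are Markov mixtures up to the Brownian exponent, in agreement with the reflection positivity of fractional Brownian motion [12]. For them, the whole network needs the same order of examples as its first layer. The computation is in Appendix C.

**Corollary 3.1.** *Let $\hat\rho(\omega)=|2\sin(\omega/2)|^{-1-2H}$ for $\omega\ne0$, with $0<H\le1/2$. Set $N_H=d^{1-2H}$ if $H<1/2$, and $N_{1/2}=\log d$. For each $\eta\in(0,1)$ there exist $c,C,d_0>0$, depending only on $H$ and $\eta$, such that for $d\ge d_0$:*

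* *if $N\ge CN_H$, the network is connected up to depth $\log_2d$ with probability at least $1-\eta$;*
* *if $N\le cN_H$, its first layer is connected with probability at most $\eta$.*

For these processes, (1) asks for at least order $d^{2+2H}\log d$ examples and covers one layer. In the Brownian case, $d^3\log d$ is thus replaced by $\log d$, for all layers together.

### 3.3 Limiting probability for short range correlations

We now fix a stationary Gaussian process on $\mathbb Z$, with an absolutely summable covariance $\rho_\infty$ and a strictly positive spectral density. On the ring we use $\rho(u)=\sum_k\rho_\infty(u+kd)$. For the process on $\mathbb Z$, let $\alpha_j(u)=\mathbb Ec_j(0,u)$, and define
$$D_j=\lim_{u\to\infty}\alpha_j(u)-\alpha_j(1),\qquad\sigma_j^2=\sum_{e\in\mathbb Z}(-1)^e\,\mathrm{Cov}\big(c_j(0,1),c_j(e,e+1)\big).$$
The limit is expressed with the function
$$\Theta(r)=2\sum_{k\ge1}(-1)^{k-1}\exp\Big(-\frac{k^2\pi^2}{8r^2}\Big),\qquad r>0.$$
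It is the tail of the Kolmogorov distribution at $\pi/(4r)$, so it increases continuously from $0$ to $1$.

**Theorem 3.2.** *Fix $J\ge1$, and suppose that $\inf_{u\ge2}\alpha_j(u)>\alpha_j(1)$ for all $j<J$. Then $0<\sigma_j<\infty$. If $d\to\infty$ and $N/d\to\tau\in(0,\infty)$, then*
$$\mathbf{Pr}[\text{the network is connected up to depth }J]\longrightarrow\prod_{j=0}^{J-1}\Theta\Big(\frac{D_j\sqrt{2^j\tau}}{\sigma_j}\Big).$$

The proof is in Appendix D. For $J=1$, the hypothesis is the correlation gap $\rho_\infty(1)>\sup_{u\ge2}\rho_\infty(u)$. It holds for every $J$ if the spectrum is (6) with $\int m^{-1}\nu(dm)<\infty$. Indeed, Proposition 3.1 bounds all gaps below by $\delta_j(2)$, whose limit is positive because $\rho_\infty$ is strictly decreasing.

For the first layer, let $r_e$ be the correlation of two increments at distance $e$ on $\mathbb Z$. If $\rho_\infty(0)=1$, the classical formula for absolute Gaussian moments gives
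$$D_0=\frac2{\sqrt\pi}\Big(1-\sqrt{1-\rho_\infty(1)}\Big),$$
$$\sigma_0^2=\frac{4(1-\rho_\infty(1))}\pi\sum_{e\in\mathbb Z}(-1)^e\Big(r_e\arcsin r_e+\sqrt{1-r_e^2}-1\Big).$$
A success probability $1-\epsilon$ is thus reached at
$$N\sim d\,\big(\sigma_0\,\Theta^{-1}(1-\epsilon)/D_0\big)^2.$$
The order $d$ in (4) cannot be improved. This also explains the nearly straight level curve observed numerically in [5].

## References

[1] V. Bagaria, J. Ding, D. Tse, Y. Wu and J. Xu. Hidden Hamiltonian cycle recovery via linear programming. arXiv:1804.05436, 2018.

[2] M. Biskup. Reflection positivity and phase transitions in lattice spin models. arXiv:math-ph/0610025, 2006.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] X. Chen, X. Cheng and S. Mallat. Unsupervised deep Haar scattering on graphs. *NIPS*, 2014.

[5] X. Cheng, X. Chen and S. Mallat. Deep Haar scattering networks. *Information and Inference*, 2016. We refer to the version arXiv:1509.09187, whose Appendix B states the conjecture.

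[6] O. Collin, G. Giacomin and Y. Hu. The random field Ising chain domain-wall structure in the large interaction limit. arXiv:2401.03927, 2024.

[7] J. Delon, J. Salomon and A. Sobolevski. Minimum-weight perfect matching for non-intrinsic distances on the line. arXiv:1102.1558, 2011.

[8] J. Ding, Y. Wu, J. Xu and D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. arXiv:2103.09383, 2021.

[9] D. S. Fisher, P. Le Doussal and C. Monthus. Nonequilibrium dynamics of random field Ising spin chains: exact results via real space RG. arXiv:cond-mat/0012290, 2000.

[10] B. Hajek. Mean stochastic comparison of diffusions. *Z. Wahrsch. Verw. Gebiete*, 68, 1985.

[11] Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 35, 1975.

[12] P. Jorgensen, K.-H. Neeb and G. Ólafsson. Reflection negative kernels and fractional Brownian motion. arXiv:1805.02593, 2018.

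[13] A. B. Lee, B. Nadler and L. Wasserman. Treelets: an adaptive multi-scale basis for sparse unordered data. *Ann. Appl. Stat.*, 2, 2008.

[14] B. Lees and L. Taggi. Site-monotonicity properties for reflection positive measures with applications to quantum spin systems. arXiv:2002.12666, 2020.

## A Proof of Proposition 2.1

If $f$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then [3, Theorem 5.6]
$$\mathbf{Pr}[f-\mathbb Ef\ge\ell t]\le e^{-t^2/2}\qquad\text{for }t>0.\tag{11}$$
We combine this inequality with a known martingale comparison, of the kind used in [10].

**Lemma A.1.** *Let $z$ and $g$ be standard Gaussian vectors, with $g\in\mathbb R^n$. Let $\Psi$ be an $\ell$-Lipschitz map into $\mathbb R^n$, and $\xi=\Psi(z)-\mathbb E\Psi(z)$. If $\Phi$ is convex and $\kappa$-Lipschitz, then*
$$\mathbf{Pr}[\Phi(\xi)>\mathbb E\Phi(\ell g)+\kappa\ell t]\le e^{-t^2/2}.$$

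*Proof.* Write $z=B_1$ for a Brownian motion $B$. The Clark–Ocone formula gives $\xi=\int_0^1A_s\,dB_s$, where $A_s=\mathbb E[D\Psi(B_1)\mid B_s]$ has operator norm at most $\ell$. Let $B'$ be an independent Brownian motion in $\mathbb R^n$. By Lévy's characterization,
$$\xi+\int_0^1(\ell^2\,\mathrm{Id}-A_sA_s^T)^{1/2}dB_s'$$
has the law of $\ell g$. Its conditional mean given $B$ is $\xi$. Jensen's inequality gives $\mathbb E\Phi(\xi)\le\mathbb E\Phi(\ell g)$, and we conclude with (11). ∎

By (a) and (b), the lemma applies to $(\xi_e)_e$ with $\ell=\sqrt{\lambda/N}$. By (a), (c), (11) and a union bound, with probability at least $1-\epsilon/2$ all long pairs satisfy
$$w(p,p')-\alpha\ge\delta(u)\Big(1-\frac{t_0}{\delta_*}\Big),\qquad t_0=2\ell\sqrt{\log(n^2/\epsilon)},\tag{12}$$
where $u$ is their distance.

*First condition.* A minimum of two numbers is at most any weighted average of them. Hence
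$$R\le\Phi(\xi)=\max_I\Big(Z(I)-\frac{|I|}nZ(\mathbb Z_n)\Big).$$
The function $\Phi$ is convex and $\sqrt n/2$-Lipschitz. Moreover, $\Phi(g)/\sqrt n$ is the range of a sampled Brownian bridge, so its mean is at most $\sqrt{\pi/2}$. With probability at least $1-\epsilon/2$,
$$R+t_0\le\ell\Big(\sqrt{\pi n/2}+\sqrt{(n/2)\log(2/\epsilon)}+2\sqrt{\log(n^2/\epsilon)}\Big).$$
Since $n\ge4$, the square of the parenthesis is at most
$$\tfrac32\pi n+\tfrac32n\log(2/\epsilon)+12\log(n^2/\epsilon)<n\big(14.1+4.5\log(1/\epsilon)\big).$$
Thus $R<\delta_*-t_0$. Together with (12), this verifies the first condition of Lemma 2.1.

*Second condition.* Let $\psi(u)=\ell\sqrt{u\log(3n/(u\epsilon))}$. This function increases on $[2,n/2]$, and the hypothesis reads $\delta(u)\ge9\psi(u)$. Since $t_0\le2\psi(2)\le2\delta_*/9$, inequality (12) gives $w(p,p')-\alpha\ge7\psi(u)$.

For each $U\in\{2,4,\dots,n/2\}$, consider the $n/U$ windows of edges $[kU,(k+2)U)$. The maximum of $|Z(I)|$ over the subintervals of a window is convex and $\sqrt{2U}$-Lipschitz in $\xi$. The mean range of a Brownian motion on $[0,1]$ is $2\sqrt{2/\pi}<1.6$. By Lemma A.1, this maximum is at most
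$$\ell\sqrt{2U}\Big(1.6+\sqrt{2\log\big(2n^2/(U^2\epsilon)\big)}\Big),$$
except with probability $(\epsilon/2)(U/n)^2$. Over all windows, these probabilities add up to at most $\epsilon/2$.

An arc of length $u\in(U/2,U]$ lies in one of these windows. Since $\log(3n/(u\epsilon))\ge\log6$, the displayed bound is at most $2(1.2+2)\psi(u)<7\psi(u)$. This verifies the second condition of Lemma 2.1. ∎

## B Proof of Theorem 2.2

We plant a perturbation which defeats $M^+$, and use the second moment method to show that it is undetectable.

Normalize so that $\lambda=1$. Adding an independent Gaussian constant to $x$ changes no cost, so we may suppose that $\hat\rho(0)\ge\beta$. We can then write $x_i=x_i'+\sqrt\beta\,g_i$, where the $g_i$ are standard white noises independent of the $x_i'$. Let $P$ be the law of all $(x_i',g_i)$, and let $E$ be the event that $M^+$ is a minimizer. By translation invariance, it suffices to prove that $P(E)\le\eta/2$.

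Write $u=4s-1$, and divide the ring into $K=d/(4s)$ windows $\{v,\dots,v+u\}$, where $v=4sk$. Define
$$T_k=\sum_{i=1}^N\Big(\sum_{e=v}^{v+u-1}(-1)^e|x_i(e+1)-x_i(e)|-|x_i(v+u)-x_i(v)|\Big).$$
Replacing the even edges of the window by its odd edges and the pair $\{v,v+u\}$ lowers $F(M^+)$ by $T_k/N$. Hence $E\subset\{T_k\le0\}$.

Let $Q_k$ be the law obtained by shifting the white noise as follows. For each $i$ and each $0\le p<s$, add the same number $\pm t$ to $x_i(v+4p+1)$ and $x_i(v+4p+2)$, with independent uniform signs. This shifts the increment of each of the $2s$ even edges by $\pm t$. The other terms of $T_k$ are unchanged.

Given the signs, $T_k$ has mean $N(2s\varphi(t)-\delta(u))$. Here, for an increment $y$ of variance $\gamma(1)\le1$,
$$\varphi(t)=\mathbb E|y+t|-\mathbb E|y|=\int_0^t\mathbf{Pr}[|y|\le r]\,dr\ge\tfrac13\min(t,t^2).$$
It is also a $4\sqrt{Ns}$-Lipschitz function of a standard Gaussian vector.

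Choose $A>0$ with $e^{-A^2/8}=\eta/4$, and set
$$\kappa=\frac{\delta(u)}{2s}+\frac A{\sqrt{Ns}},\qquad t^2=9(1+A)\kappa.$$
Since $\delta(u)\le\sqrt{\gamma(u)}\le\sqrt u$, we have $\kappa\le1+A$, and therefore $\varphi(t)\ge\kappa$. The conditional mean of $T_k$ is then at least $2A\sqrt{Ns}$. Inequality (11) gives $Q_k(E)\le\eta/4$.

The ratios $\mathcal L_k=dQ_k/dP$ depend on the white noise in disjoint windows, so they are independent under $P$. Shifting a standard Gaussian variable by $\pm\theta$ with a uniform sign gives a likelihood ratio with second moment $\cosh(\theta^2)\le e^{\theta^4/2}$. Here there are $Ns$ such shifts, with $\theta^2=2t^2/\beta$. With $C_1=324(1+A)^2/\beta^2$, we get
$$\log\mathbb E_P\mathcal L_k^2\le\frac{2Nst^4}{\beta^2}\le C_1\Big(\frac{N\delta(u)^2}{4s}+A^2\Big)\le C_1(2c\log K+A^2),$$
because $d/u\le K^2$.

Choose $c=1/(8C_1)$ and $K_0\ge\max(e^{4C_1A^2},16\eta^{-4})$. Then $\mathbb E_P\mathcal L_k^2\le\sqrt K$, so $K^{-1}\sum_k\mathcal L_k$ has variance at most $K^{-1/2}$. The total variation distance between $P$ and $K^{-1}\sum_kQ_k$ is thus at most $K^{-1/4}/2\le\eta/4$. Hence $P(E)\le\eta/2$. ∎

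## C Proof of Corollary 3.1

Implicit constants depend only on $H$. The spectrum has the form (6) with $b=0$. If $H=1/2$, then $\nu$ is a unit mass at $0$. Otherwise $\nu(dm)=\pi^{-1}\cos(\pi H)\,m^{-1/2-H}dm$. We prove that
$$\lambda_j\lesssim L^{2+2H},\qquad\delta_j(u)\asymp L^{1+H}u^H\quad\text{for }2\le u\le n/2.\tag{13}$$
Since $\lambda\asymp1$ and $\max_{2\le u\le d/2}u^{1-2H}\log(d/u)\asymp N_H$, the corollary then follows from Theorem 3.1 and Corollary 2.1.

The spectrum of $y_j$ vanishes at $0$. At a frequency $0<|\theta|\le\pi$, it equals
$$\frac{4\sin^4(\theta/2)}L\sum_{L\omega\equiv\theta\ (2\pi)}\frac{\hat\rho(\omega)}{\sin^2(\omega/2)}\lesssim L^{2+2H}\,\theta^4\sum_{k\in\mathbb Z}|\theta+2\pi k|^{-3-2H}\lesssim L^{2+2H}.$$
Hence $\Lambda_k\lesssim2^{k(2+2H)}$. Since $H>0$, a geometric sum gives the bound on $\lambda_j$.

Next,
$$\gamma(v)\lesssim\frac1d\sum_{\omega\ne0}\min(1,v^2\omega^2)\,|\omega|^{-1-2H}\lesssim v^{2H},$$
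so (8) gives $\gamma_j(u)\lesssim L^{2+2H}u^{2H}$. To obtain (13), it remains to show that
$$\gamma_j(u)-\gamma_j(1)\gtrsim L^{2+2H}u^{2H}.$$
If $H=1/2$, the left side equals $L^3(u-1)(n-1-u)/n\ge L^3u/8$.

If $H<1/2$, let $\nabla^2$ denote the centered second difference. For $1\le v<d$ and $m\le v^{-2}$, the parameter $r$ in (7) satisfies $r^v\ge e^{-1}$ and $r^{-1}-r\le\sqrt{5m}$. Therefore
$$-\nabla^2\gamma(v)=2\int m\,G_m(v)\,\nu(dm)\gtrsim\int_0^{v^{-2}}m^{-H}dm\gtrsim v^{2H-2}.$$
For $2\le k\le n/2$, equation (8) expresses $-\nabla^2\gamma_j(k)$ as a sum of $L^4$ such terms, with $1\le v\le2kL$ and $v<d$. Hence $-\nabla^2\gamma_j(k)\gtrsim L^{2+2H}k^{2H-2}$. Summing twice, and using the symmetry of $\gamma_j$ about $n/2$, gives
$$\gamma_j(u)-\gamma_j(1)\ge\frac12\sum_{k=2}^u(k-1)\big(-\nabla^2\gamma_j(k)\big)\gtrsim L^{2+2H}u^{2H}.\qquad∎$$

## D Proof of Theorem 3.2

Definition (3) extends to continuous paths on $[0,1]$, with $Z(I)$ the total increment over an arc of the circle $\mathbb R/\mathbb Z$. The resulting functional $R$ is even and continuous for the uniform norm. We first compute its Brownian law. Related finite size laws for Ising chains are obtained in [9].

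**Lemma D.1.** *A standard Brownian motion $W$ satisfies $\mathbf{Pr}[R(W)<r]=\Theta(r)$.*

*Proof.* Consider an odd number $n$ of independent uniform signs $s_e$, extended periodically, and an integer $h\ge1$. If their sum is positive, the recursion $b_{e+1}=\max(b_e-s_e,0)$ has a unique periodic solution. Indeed, iterating it backward gives
$$b_e=\max_{k\ge0}\big(-s_{e-k}-\dots-s_{e-1}\big).$$
The maximum of this solution is the value of $R$ for the walk with steps $s_e$.

Let $T$ be the adjacency matrix of the path $\{0,\dots,h-1\}$ with a loop at $0$. A sign sequence with positive sum and $R<h$ thus defines a closed walk of length $n$ in this graph. Conversely, given a closed walk, set $s_e=-1$ at its upward steps and $s_e=1$ elsewhere. The sum of these signs is the number of loop steps, which is odd and hence positive. This is a bijection. By symmetry, $\mathbf{Pr}[R<h]=2^{1-n}\,\mathrm{Tr}\,T^n$.

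The vectors $(\cos((i+\frac12)\theta))_{0\le i<h}$, with $\theta=(2k-1)\pi/(2h+1)$ and $1\le k\le h$, are eigenvectors of $T$ with eigenvalues $2\cos\theta$. Replacing $\theta$ by $\pi-\theta$ when $\theta>\pi/2$ gives
$$\mathbf{Pr}[R<h]=2\sum_{k=1}^h(-1)^{k-1}\cos^n\Big(\frac{k\pi}{2h+1}\Big).$$
Let $h/\sqrt n\to r$. Since $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$, this sum tends to $\Theta(r)$ by dominated convergence. Donsker's theorem and the continuity of $\Theta$ complete the proof. ∎

For each $j<J$ and each fixed offset $0\le a<2^j$, take $\alpha=\mathbb Ec_j(0,1)$ on the ring. Let $Z_{j,a}$ be the path on $[0,1]$ which linearly interpolates $k/n\mapsto Z([0,k))$. We have $\|\Sigma\|_{op}\le\sum_v|\rho_\infty(v)|$. By the proof of Theorem 3.1, the vector of edge costs and each individual cost have Lipschitz constants bounded uniformly in $d$.

*Covariances.* If $f$ and $g$ are Lipschitz functions of the restrictions of $x$ to finite sets $A$ and $B$, Gaussian interpolation gives
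$$|\mathrm{Cov}(f,g)|\le\sum_{s\in A,\,t\in B}|\rho(s-t)|\,\|\partial_sf\|_\infty\|\partial_tg\|_\infty.$$
The covariances of edge costs are therefore summable, with tails which are small uniformly in $d$. Each converges to its value on $\mathbb Z$. Hence $\sigma_j<\infty$, and
$$\mathrm{Cov}\big(Z_{j,a}(t),Z_{j,a}(t')\big)\to\frac{\sigma_j^2}{2^j\tau}\min(t,t').$$

For $j<j'$ and any two offsets, consider on $\mathbb Z$ the sum
$$\sum_e(-1)^e\,\mathrm{Cov}\big(c_j(e,e+1),c_{j'}(e',e'+1)\big).$$
It does not depend on $e'$, because a unit shift of $e'$ shifts $e$ by the even number $2^{j'-j}$. Its alternating sums over $e'$ are thus bounded. It follows that the covariances between $Z_{j,a}$ and $Z_{j',a'}$ tend to $0$.

*Positivity of $\sigma_j$.* The spectral density is continuous and positive, so on $\mathbb Z$ we can write $x=x'+\sqrt\beta\,g$, with $\beta>0$ and an independent white noise $g$. Condition on $x'$, and take the orthogonal Hoeffding decomposition of $\sum_{0\le e<n}(-1)^ec_j(e,e+1)$ with respect to the independent blocks of $g$. The component which depends on exactly the blocks $e$ and $e+1$ comes from $c_j(e,e+1)$ alone. Its mean square does not depend on $e$, and is a lower bound for $\sigma_j^2$.

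This component is nonzero. Indeed, the cost is a continuous nonnegative function of two blocks, which vanishes on the diagonal but not everywhere. Such a function is not a sum of two functions of one block.

*Convergence of the paths.* Their values are sums of $N$ independent and identically distributed centered terms, each of which is $O(N^{-1/2})$-Lipschitz. By (11), Lyapunov's central limit theorem applies. Inequality (11) also gives $\mathbb E|Z_{j,a}(t)-Z_{j,a}(t')|^4\le C|t-t'|^2$, which implies tightness. The paths $Z_{j,a}$ thus converge jointly to Brownian motions $W_{j,a}$ of variances $\sigma_j^2/(2^j\tau)$. The limit is jointly Gaussian, so the families $(W_{j,a})_a$ of different layers are independent.

*Reduction to $R$.* Fix $j$, $a$ and $\eta>0$. The mean costs on the ring converge to $\alpha_j(u)$ uniformly over $1\le u\le n/2$, since they are continuous functions of the covariance of two blocks. By (11) and a union bound, all empirical costs are within $O(\sqrt{\log d/d})$ of their means, with probability tending to $1$. We can therefore fix $u_0$ so that, with probability tending to $1$:

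* long pairs at distance at least $u_0$, called far, satisfy $|w-\alpha-D_j|\le\eta/2$;
* the other long pairs, called near, satisfy $w-\alpha>u_0\max_e|\xi_e|$.

Suppose that $R<D_j-\eta$ and $Z(\mathbb Z_n)\le0$; the other sign is symmetric. Let $M$ be a disconnected pairing with $k$ far pairs and $k'$ near pairs. Add the shortest arcs of the near pairs to $A^+$, modulo $2$. The boundary of the resulting set consists of the endpoints of the far pairs. This set is thus a union of $k$ arcs or, if $k=0$, is empty or the whole ring. In all cases,
$$Z(A^+)\le kR+k'u_0\max_e|\xi_e|.$$
By (2), $F(M)>F(M^+)$.

Suppose instead that $R>D_j+\eta$. Some arc $I$ satisfies $Z(I)>D_j+\eta$ and $-Z(I^c)>D_j+\eta$. Since $\max_e|\xi_e|\to0$, the lengths of $I$ and $I^c$ tend to infinity. Move each endpoint by at most one vertex, so that $I$ begins at an even vertex and ends at an odd one. By (2), the pairing whose only long pair joins these endpoints is cheaper than both $M^+$ and $M^-$.

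The limit laws of $R(Z_{j,a})$ and $Z_{j,a}(1)$ have no atoms, so we can let $\eta\to0$. Up to events of vanishing probability, $M^\pm$ is selected for layer $j$ and offset $a$ exactly when
$$R(Z_{j,a})<D_j\quad\text{and}\quad\pm Z_{j,a}(1)<0.$$
By Lemma D.1 and symmetry, this event has limiting probability $\frac12\Theta(D_j\sqrt{2^j\tau}/\sigma_j)$.

A connected network corresponds to one of $2^J$ sequences of signs, and each sequence determines its offsets. The limits in different layers are independent. Each sequence therefore has limiting probability $2^{-J}\prod_{j<J}\Theta(D_j\sqrt{2^j\tau}/\sigma_j)$. Summing over the sequences proves the theorem. ∎
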